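# Rényi Entropy Estimation with Corrupted Samples and Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Obremski and Skorski (RANDOM 2017) showed that Rényi entropy $H_\alpha$ of integer order $\alpha>1$ can be estimated to accuracy $\delta$, with error probability $\epsilon$, from $O(2^{(1-1/\alpha)H_\alpha}\delta^{-2}\log(1/\epsilon))$ independent samples. We let an adversary replace $r$ of the samples, require the estimator to be $\eta$-differentially private, and determine the sample complexity for every fixed real $\alpha>1$, up to factors depending only on $\alpha$. The result covers distributions on finite or countable alphabets with $H_\alpha\le\log M$, for $M$ above a constant, $\epsilon\le1/3$ and $0<\delta\le\frac12(\log M-1)$. In particular:

- For integer $\alpha$ and $\delta\le1$, the sample size of Obremski and Skorski already allows $r\asymp\delta^{-1}\log(1/\epsilon)$ corruptions and privacy $\eta\asymp\delta$. Both thresholds are optimal.
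- For non-integer $\alpha$, constant $\delta,\epsilon$ and $K$ symbols, the optimal sample size $\Theta(K/\log K)$ remains achievable exactly when $r+1/\eta=O(K^{1/\alpha}/\log K)$.
- For non-integer $\alpha$ and $\delta\ge1$, the complexity is a sum of three terms. In one of them corruption and privacy enter with exponent $1/\lceil\alpha\rceil$.

The upper bounds use fractional falling powers with bounded Laguerre corrections. The lower bounds use a point-mass perturbation and a moment-matching construction on three scales.

**Keywords and phrases** Rényi entropy, sample complexity, robust estimation, differential privacy, moment matching

## 1 Introduction

### 1.1 Rényi Entropy

Rényi entropy measures how hard a source is to guess and how many random bits can be extracted from it. It is also used to detect anomalies in network traffic. In these applications the data may be neither trustworthy nor public: an attacker can inject packets, and a password list is confidential. Both issues matter for orders $\alpha>1$, because the usual estimators count collisions, and a few planted copies of one symbol create many collisions.

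### 1.2 Estimation and Sample Complexity

Acharya, Orlitsky, Suresh and Tyagi [2] proved that, on $K$ symbols and at constant accuracy, integer orders need $\Theta(K^{1-1/\alpha})$ samples and non-integer orders $\alpha>1$ need $K^{1-o(1)}$. Obremski and Skorski [13, Theorem 6 and Corollary 7] replaced $K$ by $2^{H_\alpha}$ in the integer upper bound. They also gave two-point lower bounds for both $\delta\le1$ and $\delta>1$.

For uncorrupted samples, no privacy and small $\delta$, sharp bounds in terms of $K$ are now known.

- Wang [16] obtained $\Theta\big(K/(\delta^{1/\alpha}\log K)+K^{1-1/\alpha}/\delta^2\big)$ for fixed non-integer $\alpha>1$ and constant $\epsilon$.
- Skórski [14] settled integer orders jointly in $K$, $\alpha$ and small $\delta,\epsilon$.
- Adibi and Krysta [4] gave bounds uniform in real $\alpha>1$, for constant $\epsilon$ and fixed accuracy below half a nat.

Private estimation has been studied for Shannon entropy and support size [1], and for U-statistics [5]. General reductions from privacy to robustness appear in [10]. We know of no earlier tight bounds for Rényi entropy of general order under corruption or central differential privacy. The sharp results listed above also leave out accuracies $\delta$ that grow with the entropy.

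### 1.3 Our contribution

#### 1.3.1 Results

Let $n^*$ be the least sample size for which an $\eta$-private estimator has error at most $\delta$ with probability at least $1-\epsilon$, despite $r$ corruptions, for all distributions on $K$ symbols with $H_\alpha\le\log M$. The value $\eta=\infty$ means that privacy is not required. Put

$$m=\lfloor\alpha\rfloor,\qquad\theta=\alpha-m,\qquad R=4^{(\alpha-1)\delta},\qquad t=\ln\frac1\epsilon,\qquad \tau=r+t+\frac t\eta .$$

**Theorem 1 (Sample complexity).** *Fix a real $\alpha>1$. There is $M_0=M_0(\alpha)$ such that, for all $M_0\le M\le K\le\infty$ with $M$ finite, $0<\epsilon\le\frac13$, integers $r\ge0$ and $0<\eta\le\infty$,*

$$n^*\asymp M^{1-\frac1\alpha}\Big(\frac t{\delta^2}+\frac\tau\delta\Big)+T_0\qquad\text{if }0<\delta\le1,\tag{1}$$

$$n^*\asymp T_1+T_2+T_3\qquad\text{if }1\le\delta\le\tfrac12(\log M-1),\tag{2}$$

*where the terms are given in Table 1. The constants depend only on $\alpha$. The estimator does not need to know $M$.*

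**Table 1** Terms in Theorem 1. For integer $\alpha$, set $T_0=T_2=T_3=0$.

| Term | Value | Where |
|---|---|---|
| $T_0$ | $N_0/\ln\big(e+\min(N_0,K)/\tau\big)$ | $N_0=\min\big(M\delta^{-1/(\alpha-1)},\,(KM^{\alpha-1}/\delta)^{1/\alpha}\big)$ |
| $T_1$ | $\tau M^{1-1/\alpha}R^{-1/\alpha}$ | |
| $T_2$ | $(\tau M^mR^{-1/\theta})^{1/(m+1)}$ | |
| $T_3$ | $N_3/\ln\big(e+N_3/(\tau^{1/\alpha}M^{1-1/\alpha})\big)$ | $N_3=MR^{-1/(\theta(1-\theta))}$ |

The range of $\delta$ ends half a bit before the constant answer $\frac12\log M$ becomes correct. We point out three consequences.

(a) For integer $\alpha$ and $\delta\le1$, take $M=\max(M_0,2^{H_\alpha})$. Then
$$O\big(2^{(1-1/\alpha)H_\alpha}(t\delta^{-2}+\tau\delta^{-1})\big)$$
samples suffice. This is the bound of [13] as long as $r\lesssim t/\delta$ and $\eta\gtrsim\delta$, and neither condition can be relaxed.

(b) For non-integer $\alpha$, setting $M=K$, $r=0$, $\eta=\infty$ and $\epsilon=\frac13$ in (1) recovers the rate of [16]. At constant $\delta$, this rate survives exactly up to $\tau\asymp K^{1/\alpha}/\log K$.

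(c) Equation (2) gives matching bounds in the regime $\delta>1$ considered in [13]. For example, let $\alpha=5/2$, $M=K$ and $\tau=O(1)$. Accepting an error of $\frac1{30}\log K$ lowers the complexity from $\Theta(K/\log K)$ to $\Theta(K^{3/5})$.

Unlike the constants in [4, 14], ours are not uniform in $\alpha$.

#### 1.3.2 Techniques

Our main statistic is the $\alpha$-th root of a sum of fractional falling powers. Such powers go back to Grassberger [9] and are used in [4]. One sample changes the root by $O(1)$, and the root concentrates by the self-bounding argument that [14] gives for integer orders.

We correct the bias by a truncated Laguerre series, a form of the Euler summation used by Efron and Thisted [8]. The correction is a bounded function of each frequency, so it is stable too. Privacy then follows by adding Laplace noise, as in [1]. For large $\delta$ we bound the contribution of rare symbols by interpolating between orders $m$ and $m+1$.

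For the lower bounds, one lemma handles confidence, corruption and privacy together. Its privacy part is the coupling method of [3]. We apply it first to the point-mass perturbation of [13], and then to priors with matching moments, following [11, 17].

As in [16], the priors come from Lagrange weights on a few small nodes and a sequence of squares. We place the nodes on three freely adjustable scales, and different choices give $T_0$, $T_2$ and $T_3$. The exponent $1/(\theta(1-\theta))$ also occurs in [4], for varying orders at fixed accuracy.

## 2 Preliminaries

We write $\log$ for the base-2 logarithm. Constants $c,C$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on $\alpha$. The alphabet is $\{1,\dots,K\}$, or $\mathbb N$ if $K=\infty$. We put $p_\alpha=\sum_ip(i)^\alpha$ and $H_\alpha(p)=\frac1{1-\alpha}\log p_\alpha$. An entropy gap of $2\delta$ thus corresponds to a ratio $R$ between power sums.

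**Definition 2 (Admissible estimators).** An *$r$-corruption* is a randomized map on $n$-tuples that changes at most $r$ entries. It may depend on $p$. An algorithm $f$ is *$\eta$-private* if $\Pr[f(x)\in E]\le e^\eta\Pr[f(x')\in E]$ for all $E$ and all $x,x'$ differing in one entry.

We call $f$ *admissible* if it is $\eta$-private and
$$\Pr\big[|f(X')-H_\alpha(p)|>\delta\big]\le\epsilon$$
for every $p$ with $H_\alpha(p)\le\log M$ and every $r$-corruption $X'$ of $n$ independent samples from $p$.

We use the following known facts.

**Laplace mechanism** [6, 7]. Suppose that replacing one entry changes a statistic by at most $\Delta$. To *release it with budget $\eta'$* is to add Laplace noise of scale $\Delta/\eta'$. The noise exceeds $u\Delta/\eta'$ in absolute value with probability $e^{-u}$. Any function of independent releases whose budgets sum to at most $\eta$ is $\eta$-private.

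**Self-bounding functions** [12]. Let $f\ge0$ be a function of finitely many independent variables, and let $f_i$ not depend on the $i$-th one. Suppose $0\le f-f_i\le1$ and $\sum_i(f-f_i)\le af$, where $a\ge1$. Then
$$\Pr[|f-\mathbb Ef|\ge x]\le2\exp\Big(-\frac{x^2}{2a(\mathbb Ef+x)}\Big).\tag{3}$$

**Laguerre polynomials** [15]. For $x\ge0$ and $0\le z<1$, the polynomials $L_j(x)=\sum_k\binom jk(-x)^k/k!$ satisfy
$$\sum_{j\ge0}z^jL_j(x)=\frac{e^{-xz/(1-z)}}{1-z},\qquad|L_j(x)|\le e^{x/2},\qquad L_j'=-\sum_{i<j}L_i.\tag{4}$$
The last two relations imply
$$|1-L_j(x)|\le e^{x/2}\min(2,jx).\tag{5}$$

## 3 Auxiliary Facts

It is convenient to express the bounds as errors at a given sample size $n$. Put
$$A=n^\alpha M^{1-\alpha},\qquad\ell_1=\ln\big(e+\min(n,K)/\tau\big),\qquad\ell_2=\ln(e+A/\tau),$$
$$\Lambda_0=\frac{\min(K,n\ell_1)}{\ell_1^\alpha A},\quad\Lambda_1=\frac{\tau^\alpha}A,\quad\Lambda_2=\Big(\frac{\tau M^m}{n^{m+1}}\Big)^\theta,\quad\Lambda_3=\Big(\frac M{n\ell_2}\Big)^{\theta(1-\theta)}.$$
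For integer $\alpha$, set $\Lambda_0=\Lambda_2=\Lambda_3=0$.

**Lemma 3 (Solving for $n$).** *We have $\Lambda_0\lesssim\delta$ if and only if $n\gtrsim T_0$. For $i=1,2,3$, we have $\Lambda_i\lesssim R$ if and only if $n\gtrsim T_i$. In each case, taking $n/T_i$ large enough makes the constant in the first inequality arbitrarily small. If $\delta\asymp1$, the right sides of (1) and (2) both have order $\tau M^{1-1/\alpha}+M/\ln(e+M/\tau)$, with the second term omitted for integer $\alpha$.*

The proof is in Appendix A.

For the rest of this section the number of samples is Poisson with mean $\nu=n/2$. The frequencies $n_i$ are then independent Poisson variables with means $\lambda_i=\nu p(i)$. For an integer $k\ge0$, define $k^{\underline\alpha}=k!/\Gamma(k+1-\alpha)$ if $k\ge\alpha$, and $k^{\underline\alpha}=0$ otherwise. Let
$$S=\sum_i\lambda_i^\alpha,\qquad z_j=\sum_i\min(\lambda_i,1)^j,\qquad F=\Big(\sum_in_i^{\underline\alpha}\Big)^{1/\alpha},\qquad\sigma=(\mathbb EF^\alpha)^{1/\alpha}.$$
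For integer $\alpha$ we have $\sigma^\alpha=S$.

**Lemma 4 (Bounded bias correction).** *Let $\alpha$ be non-integer. Then $\sum_{\lambda_i>1}\lambda_i^\alpha\lesssim\sigma^\alpha\le S$. For every integer $d\ge1$ there is a function $v_d$, depending only on $\alpha$ and $d$, with $v_d(0)=0$ and $|v_d|\lesssim2^d$, such that $V_d=\sum_iv_d(n_i)$ satisfies*
$$|\sigma^\alpha+\mathbb EV_d-S|\lesssim d^{-\alpha}\min(K,nd).$$

**Lemma 5 (Stability and concentration).** *Adding or deleting one sample changes $F$ by $O(1)$. For $u\ge1$, we have $|F-\sigma|\lesssim\sqrt{u\sigma}+u$ with probability at least $1-2e^{-u}$.*

**Lemma 6 (Interpolation for rare symbols).** *Let $\alpha$ be non-integer. For every integer $d\ge1$ there is a function $w_d$, depending only on $\alpha$ and $d$, with $w_d(k)=0$ for $k\le m$ and $|w_d|\lesssim3^d$, that has the following property. If $W_d=\sum_iw_d(n_i)$ and $y_d=|\mathbb EW_d|+z_{m+1}$, then*
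$$y_d\lesssim S\lesssim\sigma^\alpha+y_d+z_m^{1-\theta}(d^{\theta-1}y_d)^\theta.$$

These lemmas are proved in Appendices B, C and D.

## 4 Upper Bounds

Let $Z_j=\#\{i:n_i\ge j\}$. A tilde marks a statistic that is computed on the corrupted data and released by the Laplace mechanism. The constants $\delta_1\ge1$ and $c_1>0$ are fixed in the proof.

> **Algorithm 1: Robust private estimation of Rényi entropy**
>
> **Input:** $\alpha,K,\delta,\epsilon,r,\eta$ and $n$ samples.
>
> 1. Draw $n'\sim\mathrm{Poi}(\nu)$. If $n'>n$, return $0$. Otherwise compute the frequencies of the first $n'$ samples.
> 2. If $\delta\le\delta_1$, let $d=\lceil\ell_1/4\rceil$. Release $F$ and $V_d$ with budget $\eta/2$ each. Set $\hat S=|\tilde F|^\alpha+\tilde V_d$.
> 3. If $\delta>\delta_1$, release $F,Z_m,Z_{m+1}$ with budget $\eta/4$ each, and $W_d$ with budget $2^{-d}\eta/4$ for $d=1,\dots,n$. Set
> $$Y_d=|\tilde W_d|+|\tilde Z_{m+1}|+10^d\tau,$$
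> $$U=(|\tilde F|+\tau)^\alpha+\min_{1\le d\le n}\Big\{Y_d+(|\tilde Z_m|+\tau)^{1-\theta}(d^{\theta-1}Y_d)^\theta\Big\},\qquad\hat S=\frac U{c_1\sqrt R}.$$
> 4. Return $\frac1{1-\alpha}\log(\hat S/\nu^\alpha)$, or $0$ if $\hat S\le0$.
>
> For integer $\alpha$, release only $F$, and omit $\tilde V_d$ and the minimum.

**Theorem 7 (Estimator performance).** *Under the assumptions of Theorem 1, Algorithm 1 is admissible whenever $n$ is at least a sufficiently large constant times the right side of (1) or (2), according to the range of $\delta$.*

**Proof.** For each value of $n'$ the budgets sum to at most $\eta$, so the algorithm is private.

Both right sides are at least $\tau$. Hence $\Pr[n'>n]\le e^{-n/6}\le\epsilon/2$. We extend the clean sample to an infinite independent sequence and compare each release with the corresponding statistic of its first $n'$ entries. These entries form an exact Poisson sample. All bounds below are asserted on the event $n'\le n$.

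**Errors of the releases.** Consider $W=\sum_iw(n_i)$, where $|w|\le\beta$ and $w(k)=0$ for $k<j$, with $1\le j\le m+1$. Replacing one sample changes $W$ by at most $4\beta$. Since $\Pr[n_i\ge j]\asymp\min(\lambda_i,1)^j$, its variance is $O(\beta^2z_j)$. By Bernstein's inequality, its release with budget $\eta'$ satisfies
$$|\tilde W-\mathbb EW|\lesssim\beta\big(\sqrt{uz_j}+u+r+u/\eta'\big)$$
with probability at least $1-3e^{-u}$. Lemma 5 gives the analogous bound for $F$.

Take $u=t+4+d$ for $W_d$, and $u=t+4$ for the other statistics. Outside an event of probability at most $\epsilon/2$, all the releases that are made satisfy
$$\begin{aligned}|\tilde F-\sigma|&\lesssim\sqrt{t\sigma}+\tau,&|\tilde V_d-\mathbb EV_d|&\lesssim2^d(\sqrt{\tau z_1}+\tau),\\|\tilde Z_j-\mathbb EZ_j|&\lesssim\sqrt{\tau z_j}+\tau,&|\tilde W_d-\mathbb EW_d|&\lesssim\sqrt{10^d\tau z_{m+1}}+10^d\tau.\end{aligned}\tag{6}$$
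We assume (6) from now on. Note that $H_\alpha(p)\le\log M$ gives $S\gtrsim A$.

**Case 1: $\delta\le1$.** Put $x=\min(n,K)/\tau$. Since $z_1\le\min(n,K)$ and $2^d\le2(e+x)^{1/4}$,
$$|\tilde V_d-\mathbb EV_d|\lesssim\tau(e+x)^{3/4}\lesssim\tau+\min(n,K)\ell_1^{-\alpha}.$$
The assumption on $n$ gives $S^{1/\alpha}\ge\tau$. Together with $\sigma\le S^{1/\alpha}$, this yields
$$\big||\tilde F|^\alpha-\sigma^\alpha\big|\lesssim S^{1-1/\alpha}\big(\sqrt{tS^{1/\alpha}}+\tau\big).$$
Adding the bias from Lemma 4, we obtain
$$\frac{|\hat S-S|}S\lesssim\sqrt{\frac{tM^{1-1/\alpha}}n}+\frac{\tau M^{1-1/\alpha}}n+\Lambda_0.$$
By Lemma 3, the right side is an arbitrarily small multiple of $\delta$ when the constant in $n$ is large. The entropy error is then at most $\delta$.

**Case 2: $1\le\delta\le\delta_1$.** Apply Case 1 with accuracy $1$, and use the last statement of Lemma 3.

**Case 3: $\delta>\delta_1$.** Suppose first that $\alpha$ is non-integer. From (6) and $\mathbb EZ_j\asymp z_j$ we get, in turn,
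$$|\tilde F|+\tau\asymp\sigma+\tau,\qquad|\tilde Z_j|+\tau\asymp z_j+\tau,\qquad Y_d\asymp y_d+10^d\tau.$$
Lemma 6 holds for every $d$, so $U\gtrsim S$.

To bound $U$ from above, take $d=\lceil\ell_2/3\rceil$. This is at most $n$, because $A\le n^\alpha$ and $n$ exceeds a large constant. Then $10^d\tau\lesssim\tau+A$, so $Y_d\lesssim S+\tau$. Using $\tau^{1-\theta}S^\theta\le\tau+S$, we find
$$U\lesssim S+\tau^\alpha+z_m^{1-\theta}\tau^\theta+z_m^{1-\theta}S^\theta\ell_2^{-\theta(1-\theta)}.$$
Let $M_p=2^{H_\alpha(p)}\le M$. Then $S=\nu^\alpha M_p^{1-\alpha}$ and $z_m\le\nu^mp_m\le\nu^mM_p^{1-m}$. The last step is trivial for $m=1$, and otherwise follows from $H_m\ge H_\alpha$. Therefore
$$\frac{z_m^{1-\theta}\tau^\theta}S\le\Big(\frac{\tau M_p^m}{\nu^{m+1}}\Big)^\theta,\qquad\Big(\frac{z_m}S\Big)^{1-\theta}\le\Big(\frac{M_p}\nu\Big)^{\theta(1-\theta)}.$$
We conclude that, for some constants $c_1,C_1$,
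$$c_1S\le U\le C_1S(1+\Lambda_1+\Lambda_2+\Lambda_3).$$
For integer $\alpha$ the same holds, because $U\asymp S+\tau^\alpha$.

Choose $\delta_1$ so that $R\ge2C_1/c_1$ for $\delta>\delta_1$. By Lemma 3, a large enough constant in $n$ gives $S\le U/c_1\le RS$. Hence $R^{-1/2}\le\hat S/S\le R^{1/2}$, and the entropy error is at most $\delta$. ◀

## 5 Lower Bounds

**Theorem 8.** *Under the assumptions of Theorem 1, every admissible estimator uses at least a constant times the right side of (1) or (2), according to the range of $\delta$.*

We begin with the lemma that explains the parameter $\tau$.

**Lemma 9 (Cost of distinguishing).** *Let $f$ be $\eta$-private, let $E$ be a set of outputs, and let $X_0,X_1$ be random $n$-tuples. Suppose that $\Pr[f(X_0)\in E]\ge0.6$, and that $\Pr[f(X_1')\in E]\le1.1\epsilon$ for every $r$-corruption $X_1'$ of $X_1$. Let $D>0$ be such that*

*(i) $X_0$ and $X_1$ have a coupling with expected Hamming distance at most $D$;*

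*(ii) every randomized test satisfies $\Pr[\text{accept }X_1]\ge e^{-100D}(\Pr[\text{accept }X_0]-0.01)$.*

*Then $D\ge\tau/600$.*

**Proof.** By (ii), $0.59e^{-100D}\le1.1\epsilon$. Since $t\ge\ln3$, this gives $100D\ge0.4t$.

Under the coupling, the distance is at most $100D$ with probability at least $0.99$. Applying privacy once for each differing entry gives $0.59e^{-100\eta D}\le1.1\epsilon$. Thus $100D\ge0.4t/\eta$.

Finally, suppose $100D\le r$. The adversary draws $X_0$ from its conditional law given $X_1$, and substitutes it whenever the distance is at most $r$. This gives $0.59\le1.1\epsilon$, which is false. So $100D>r$, and the three bounds together prove the claim. ◀

**Lemma 10 (Adding a point mass).** *An admissible estimator has $n\gtrsim M^{1-1/\alpha}(t/\delta^2+\tau/\delta)$ in the range of (1), and $n\gtrsim T_1$ in the range of (2).*

**Proof.** Let $k=\lfloor M\rfloor-1$ and $x_0=k^{-(1-1/\alpha)}$. Let $p^x$ put mass $x$ on one symbol and spread the rest evenly over $k$ others. Its entropy is at most $\log M$, and its power sum is
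$$g(x)=x^\alpha+(1-x)^\alpha x_0^\alpha.$$

Suppose $x<y$ and $g(y)>Rg(x)$. Then thresholding the estimator distinguishes $p^x$ from $p^y$ with error at most $\epsilon$, even under corruption. The distribution $p^y$ is the mixture of $p^x$ with a point mass of weight $\gamma=(y-x)/(1-x)$. So the samples can be coupled at expected distance at most $n\gamma$, and $(p^y)^{\otimes n}\ge(1-\gamma)^n(p^x)^{\otimes n}$. If $\gamma$ is bounded away from $1$, Lemma 9 gives $n\gtrsim\tau/\gamma$.

For (2), take $x=0$ and $y=R^{1/\alpha}x_0$. Then $g(y)>Rg(0)$. For $M\ge8$ we also have $\gamma=(4^\delta/k)^{1-1/\alpha}\le(2/3)^{1-1/\alpha}$. This gives $n\gtrsim T_1$.

For (1), take $x=x_0$ and $y=x_0+5(R-1)x_0$. Here $R-1\asymp\delta$, and $y\le\frac12$ if $M_0$ is large. We have $g(x_0)\le2x_0^\alpha$, and $g'\ge x_0^{\alpha-1}/2$ on $[x_0,y]$. So $g(y)>Rg(x)$, and $n\gtrsim\tau/(x_0\delta)$. Moreover,
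$$\mathrm{KL}(p^y\|p^x)\le\frac{(y-x)^2}{x(1-x)}\lesssim x_0\delta^2.$$
By data processing, $n\,\mathrm{KL}(p^y\|p^x)\ge(1-2\epsilon)\ln\frac{1-\epsilon}\epsilon\gtrsim t$. This gives the remaining term. ◀

This proves Theorem 8 for integer orders. From now on $\alpha$ is non-integer.

**Lemma 11 (Moment matching on three scales).** *Let $d\ge0$ be an integer, let $J,a>0$, and let $2ma\le b\le\frac1{64(d+1)}$. There is a finitely supported signed measure $\omega$ on $(0,d+1]$ with $\int x\,d\omega=0$ and a positive atom $\omega(b)\asymp J(a/b)^m$, such that*
$$\int d|\omega|\lesssim J,\qquad\int(x+x^2)\,d|\omega|\lesssim Ja,\qquad\int_{x\ne b}x^\alpha\,d|\omega|\lesssim Ja^m(a^\theta+bd^{1-\theta}),\tag{7}$$
$$\sum_{k\ge1}k\,\Big|\int e^{-x}\frac{x^k}{k!}\,d\omega\Big|\lesssim Ja^mb\,e^{-d}.\tag{8}$$

The proof is in Appendix E. We now turn this measure into a bound on estimators.

**Proposition 12.** *There is a constant $\kappa\in(0,1)$ with the following property. Suppose an admissible estimator uses $n$ samples, and that $J,a,b>0$ and the integer $d\ge0$ satisfy*
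$$a\le\kappa b,\qquad(d+1)b\le\kappa,\tag{9}$$
$$J\le\kappa K,\qquad Ja\le\kappa n,\qquad(d+1)^2\tau\le\kappa n,\qquad Ja^mb\,e^{-d}\le\kappa\tau,\tag{10}$$
$$J(a/b)^m\ge\tau/\kappa.\tag{11}$$
*Then*
$$Ja^mb^\theta\lesssim(R-1)\big(A+Ja^m(a^\theta+bd^{1-\theta})\big).\tag{12}$$

**Proof.** The constants in this proof do not depend on $\kappa$, which we take sufficiently small.

**The priors.** Let $\omega=\omega_+-\omega_-$ be given by Lemma 11. Put $K_1=\lceil\int d|\omega|\rceil\le K/2$. Complete $\omega_\pm/K_1$ to probability measures $\pi_\pm$ by adding an atom at zero. Set
$$\pi_0=\pi_-,\qquad\pi_1=\tfrac12(\pi_-+\pi_+).$$
Under hypothesis $h\in\{0,1\}$, give $K_1$ symbols independent weights $\xi_i\sim\pi_h$. Give each of $M_1=\lfloor2^{-\alpha/(\alpha-1)}M\rfloor\le K/2$ further symbols the weight $4n/M_1$. The $\alpha$-th powers of these fixed weights sum to $A_0=(4n)^\alpha M_1^{1-\alpha}\asymp A$. Let $p$ be the normalized weight vector.

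**Typical weights.** The sum $\sum\xi_i$ has the same mean $\mu\lesssim\kappa n$ under both hypotheses. Its variance is $O(n)$, and its terms are at most $d+1\le\sqrt{n/t}$. By Bernstein's inequality, except with probability $\epsilon/30$, the total weight lies between the two numbers
$$\Sigma_\pm=4n+\mu\pm C\sqrt{nt}\in[3n,5n].$$
The fixed symbols then carry at least half the mass, so $p_\alpha\ge2^{-\alpha}M_1^{1-\alpha}\ge M^{1-\alpha}$. Thus the guarantee of the estimator applies to $p$.

Under hypothesis 0, Markov's inequality and (7) show that, except with probability $1/50$,
$$\sum\xi_i^\alpha\le E_0:=CJa^m(a^\theta+bd^{1-\theta}).$$
Under hypothesis 1, the number of $\xi_i$ equal to $b$ is binomial with mean $\omega(b)/2\gtrsim t/\kappa$. By the Chernoff bound, except with probability $\epsilon/30$,
$$\sum\xi_i^\alpha\ge E_1:=\omega(b)b^\alpha/4\asymp Ja^mb^\theta.$$
Since $E_0/E_1\lesssim(a/b)^\theta+(bd)^{1-\theta}$, condition (9) gives $E_0\le E_1/2$.

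**The samples.** For each symbol, independently create a Poisson number of items, with mean equal to its weight. Give the items independent uniform priorities in $[0,1]$. Add $n$ dummy items with a fixed label and priorities $2,\dots,n+1$. Let $X_h$ list, in random order, the labels of the $n$ items of least priority.

There are at least $n$ real items, except with probability $e^{-n}\le\epsilon/30$. Conditionally on this event and on the weights, $X_h$ consists of $n$ independent samples from $p$.

Let $P_h$ be the law of the item count of one random-weight symbol. By (8) and (10),
$$D_0:=K_1\sum_{k\ge1}k\,|P_1(k)-P_0(k)|\lesssim\kappa\tau.$$
A maximal coupling of each coordinate puts the two count vectors at expected $\ell^1$ distance at most $D_0$. Inserting or deleting an item changes the selected set by at most one swap. Giving common items the same priorities, and commonly selected items the same positions, therefore proves condition (i) of Lemma 9 for any $D\ge D_0$.

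Next, $P_1\ge P_0/2$ by construction. Hence
$$\mathbb E_{P_0}\Big(\ln\frac{P_0}{P_1}\Big)_+\le\sum_{k\ge0}\frac{P_0(k)}{P_1(k)}\big(P_0(k)-P_1(k)\big)_+\le2d_{TV}(P_0,P_1)\le\frac{2D_0}{K_1}.$$
By Markov's inequality, under hypothesis 0 the likelihood ratio of the whole count vector is at most $e^{200D_0}$ with probability at least $0.99$. The same procedure produces $X_h$ from the counts under both hypotheses, so (ii) holds with $D=2D_0$. For small $\kappa$ we have $D<\tau/600$.

**Conclusion.** Suppose that
$$(A_0+E_1)\Sigma_+^{-\alpha}>R\,(A_0+E_0)\Sigma_-^{-\alpha}.$$
Then there is $h_0$ such that typical weights give $H_\alpha(p)\ge h_0$ under hypothesis 0, and $H_\alpha(p)<h_0-2\delta$ under hypothesis 1.

The exceptional events have total probability at most $1/15$ under hypothesis 0, and at most $\epsilon/10$ under hypothesis 1. So Lemma 9 applies with $E=[h_0-\delta,\infty)$, contradicting $D<\tau/600$. Therefore
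$$\frac{E_1/2}{A_0+E_0}\le\frac{A_0+E_1}{A_0+E_0}-1\le R\Big(\frac{\Sigma_+}{\Sigma_-}\Big)^\alpha-1\le R-1+CR\sqrt{t/n}.$$
For $\delta\le1$, we have $R\lesssim1$, and Lemma 10 gives $\sqrt{t/n}\lesssim\delta\asymp R-1$. For $\delta\ge1$, we have $R\lesssim R-1$ and $t\le n$. In both cases the right side is $O(R-1)$, which proves (12). ◀

**Proof of Theorem 8.** Lemma 10 gives $n\gtrsim\tau$, and an estimator may ignore extra samples. After multiplying $n$ by a constant, we may therefore assume
$$\big(2+\ln(e+n/\tau)\big)^2\tau\le\kappa n.$$
This ensures the third condition of (10) in each application below. By Lemmas 3 and 10, it remains to bound $\Lambda_2$, $\Lambda_3$ and $\Lambda_0$.

**Case 1: $\delta\ge1$, the term $T_2$.** Take
$$J=\kappa M,\qquad a=n/M,\qquad d=0,\qquad b=\tau/(Ma^m).$$
Then $A=Ma^\alpha$, $\Lambda_2=(b/a)^\theta$ and $Ja^mb=\kappa\tau$, so (10) holds.

- If $a>\kappa b$, then $\Lambda_2\lesssim1\le R$.
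- If $b>\kappa$, then $\Lambda_2\lesssim b/a^\theta=\tau/A\le\Lambda_1\lesssim R$.
- Otherwise (9) holds. So does (11), since $J(a/b)^m=\kappa\tau b^{-m-1}\ge\tau/\kappa$. Then (12) gives $A\Lambda_2\lesssim RA$.

Thus $\Lambda_2\lesssim R$.

**Case 2: $\delta\ge1$, the term $T_3$.** Keep $J$ and $a$, and take $d=\lceil\ell_2\rceil$ and $b=a^\theta d^{\theta-1}$. Then
$$a/b=(ad)^{1-\theta},\qquad bd=(ad)^\theta,\qquad\Lambda_3\asymp(b/a)^\theta.$$
If $ad$ exceeds a suitably small constant, then $\Lambda_3\lesssim1$. Otherwise (9) holds, and $a\le1$ gives $A\le n$. Also $Ja^mb=\kappa Ad^{\theta-1}\le\kappa\tau e^d$, so (10) holds.

- If $b<\tau/(Ma^m)$, then $\Lambda_3\lesssim\Lambda_2\lesssim R$.
- Otherwise $Ja^mb\ge\kappa\tau$, and (11) follows as in Case 1. Since $Ja^mbd^{1-\theta}=\kappa A$, inequality (12) gives $\Lambda_3\lesssim R$.

This completes the lower bound in (2).

**Case 3: $\delta\le1$, the term $T_0$.** For any constant $\delta_0>0$, the range $\delta_0\le\delta\le1$ follows from (2) at accuracy $1$ and the last statement of Lemma 3. So assume $\delta\le\delta_0$, and take
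$$d=\lceil\ell_1\rceil,\qquad b=\frac\kappa{d+1},\qquad a=\kappa b,\qquad J=\kappa\min(K,nd).$$
Conditions (9) and (10) hold. For the last part of (10), note that $Ja^mb\le\kappa\min(n,K)\le\kappa\tau e^d$. We also have $\Lambda_0\asymp Jd^{-\alpha}/A$.

- If (11) fails, then $J\lesssim\tau$. Lemma 10 gives $A\gtrsim(\tau/\delta)^\alpha\ge\tau/\delta$, so $\Lambda_0\lesssim\delta$.
- If (11) holds, then (12) gives $\Lambda_0\lesssim\delta(1+\Lambda_0)$. For small enough $\delta_0$, this again implies $\Lambda_0\lesssim\delta$. ◀

Theorems 7 and 8 together prove Theorem 1.

## 6 Conclusion

For fixed $\alpha>1$, corruption and privacy affect the sample complexity of Rényi entropy only through $\tau=r+(1+1/\eta)\ln(1/\epsilon)$. Theorem 1 gives this dependence jointly with the dependence on entropy, alphabet size and accuracy. We have not treated orders $\alpha\le1$, constants uniform in $\alpha$, or approximate differential privacy.

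## References

1. J. Acharya, G. Kamath, Z. Sun, H. Zhang. INSPECTRE: Privately estimating the unseen. *ICML*, 2018.
2. J. Acharya, A. Orlitsky, A. T. Suresh, H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory* 63(1):38–56, 2017.
3. J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. *NeurIPS*, 2018.
4. A. Adibi, P. Krysta. Optimal Rényi and logarithmic additive functional entropy estimation. arXiv:2610.28999, 2026.
5. K. Chaudhuri, P.-L. Loh, S. Pandey, P. Sarkar. On differentially private U statistics. *NeurIPS*, 2024.
6. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
7. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.
8. B. Efron, R. Thisted. Estimating the number of unseen species: How many words did Shakespeare know? *Biometrika* 63, 1976.
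9. P. Grassberger. Finite sample corrections to entropy and dimension estimates. *Physics Letters A* 128, 1988.
10. S. B. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. *STOC*, 2023.
11. J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory* 61(5):2835–2885, 2015.
12. C. McDiarmid, B. Reed. Concentration for self-bounding functions and an inequality of Talagrand. *Random Structures & Algorithms* 29, 2006.
13. M. Obremski, M. Skorski. Renyi entropy estimation revisited. *APPROX/RANDOM*, 20:1–20:15, 2017.
14. M. Skórski. Birthday estimators are uniformly optimal for Rényi entropy. arXiv:2610.28581, 2026.
15. G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
16. Q. Wang. Settling the sample complexity of Rényi entropy estimation. arXiv:2610.10389, 2026.
17. Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62(6):3702–3720, 2016.

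## A Proof of Lemma 3

The statements for $\Lambda_1$ and $\Lambda_2$ are rearrangements.

Let $f(x)=x\ln(e+x)$. Since $e+y/\ln(e+y)\ge\sqrt{e+y}$, we have
$$y/2\le f\big(y/\ln(e+y)\big)\le y.$$
Also $f(x)/x$ is increasing. Hence $f(x)\gtrsim y$ is equivalent to $x\gtrsim y/\ln(e+y)$, and a large constant in the second inequality gives a large constant in the first.

Now
$$\Lambda_0=\min\Big(\frac{KM^{\alpha-1}}{(n\ell_1)^\alpha},\Big(\frac M{n\ell_1}\Big)^{\alpha-1}\Big),$$
so $\Lambda_0\lesssim\delta$ means $n\ell_1\gtrsim N_0$. This says that both $f(n/\tau)\gtrsim N_0/\tau$ and $n\ln(e+K/\tau)\gtrsim N_0$, which is equivalent to $n\gtrsim T_0$.

Put $n_0=\tau^{1/\alpha}M^{1-1/\alpha}$. Then $A/\tau=(n/n_0)^\alpha$, so $\ell_2\asymp\ln(e+n/n_0)$. Thus $\Lambda_3\lesssim R$ means $f(n/n_0)\gtrsim N_3/n_0$, which is equivalent to $n\gtrsim T_3$.

Finally, let $\delta\asymp1$. The first term of (1) and $T_1$ both have order $\tau M^{1-1/\alpha}$. For non-integer $\alpha$ we have $N_0\asymp N_3\asymp M$, so $T_0\asymp T_3\asymp M/\ln(e+M/\tau)$. The term $T_2\asymp M(\tau/M)^{1/(m+1)}$ is $O(T_3)$ if $\tau\le M$, and $O(\tau)$ otherwise. ◀

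## B Proof of Lemma 4

Let $X\sim\mathrm{Poi}(\lambda)$. For $k\ge m+1$, the Beta integral gives
$$k^{\underline\alpha}=\frac{k^{\underline{m+1}}}{\Gamma(1-\theta)}\int_0^1(1-u)^{k-m-1}u^{-\theta}\,du.$$
Since $\mathbb E[X^{\underline{m+1}}(1-u)^{X-m-1}]=\lambda^{m+1}e^{-u\lambda}$, we obtain
$$\mathbb EX^{\underline\alpha}=\frac{\lambda^{m+1}}{\Gamma(1-\theta)}\int_0^1e^{-u\lambda}u^{-\theta}du=\frac{\lambda^\alpha}{\Gamma(1-\theta)}\int_0^\lambda e^{-x}x^{-\theta}dx.$$
This formula, which is also in [4, Lemma A.3], proves the first claim. It shows that the bias is
$$\rho(\lambda):=\lambda^\alpha-\mathbb EX^{\underline\alpha}=\frac{\lambda^{m+1}}{\Gamma(1-\theta)}\int_1^\infty e^{-u\lambda}u^{-\theta}du.$$

Integrating by parts $m+1$ times gives
$$\rho(\lambda)=e^{-\lambda}q(\lambda)+c_\alpha\int_1^\infty e^{-u\lambda}u^{-1-\alpha}du,$$
where the polynomial $q$ and the real number $c_\alpha$ depend only on $\alpha$. By (4) with $z=1-1/u$,
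$$e^{-u\lambda}=e^{-\lambda}\sum_{j\ge0}u^{-1}(1-1/u)^jL_j(\lambda).$$
The bound on $|L_j|$ allows termwise integration. Hence
$$\rho(\lambda)=e^{-\lambda}\Big(q(\lambda)+\sum_{j\ge0}a_jL_j(\lambda)\Big),\qquad a_j=c_\alpha\int_0^1x^\alpha(1-x)^jdx=O\big((j+1)^{-1-\alpha}\big).$$
Letting $\lambda\to0$ shows that $q(0)+\sum_ja_j=0$.

Define
$$Q_d(\lambda)=q(\lambda)-q(0)+\sum_{j\le d}a_j(L_j(\lambda)-1),\qquad v_d(k)=Q_d^{(k)}(0).$$
Then $v_d(0)=0$. The $k$-th derivative of $L_j$ at zero is $(-1)^k\binom jk$, so $|v_d|\lesssim2^d$. Taylor's formula gives $\mathbb Ev_d(X)=e^{-\lambda}Q_d(\lambda)$. By (5) and $\alpha>1$,
$$|\rho(\lambda)-\mathbb Ev_d(X)|\lesssim\sum_{j>d}j^{-1-\alpha}\min(1,j\lambda)\lesssim d^{-\alpha}\min(1,d\lambda).$$
Summing over the symbols completes the proof. ◀

## C Proof of Lemma 5

Delete one occurrence of a symbol of frequency $k$, and let $F'$ be the new value of $F$. The sum $F^\alpha$ decreases by $\Delta_k=k^{\underline\alpha}-(k-1)^{\underline\alpha}\ge0$.

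For $k>\lceil\alpha\rceil$ we have $k\Delta_k=\alpha k^{\underline\alpha}$. For $k\le\lceil\alpha\rceil$ we have $\Delta_k=k^{\underline\alpha}$. Thus $k\Delta_k\le\lceil\alpha\rceil k^{\underline\alpha}$ for all $k$. If $\Delta_k>0$, the inequality $(1-x)^{1/\alpha}\ge1-x$ gives
$$0\le F-F'\le\frac{\Delta_k}{F^{\alpha-1}}\le\lceil\alpha\rceil\frac{(k^{\underline\alpha})^{1/\alpha}}k\le C.$$
Here we used $F^\alpha\ge k^{\underline\alpha}$ and $k^{\underline\alpha}\lesssim k^\alpha$. This proves stability. Summing the bound $\Delta_k/F^{\alpha-1}$ over all samples gives $\sum(F-F')\le\lceil\alpha\rceil F$.

Now take $N$ independent slots, each holding a sample from $p$ with probability $\nu/N$ and otherwise empty. Inequality (3) applies to $F/C$ with $a=\lceil\alpha\rceil$. As $N\to\infty$, the frequencies converge in total variation to those of the Poisson sample. The mean of $F$ converges too, since $F$ is at most $C$ times the number of samples, whose second moment stays bounded.

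So, in the Poisson model,
$$|F-\mathbb EF|\lesssim\sqrt{u\,\mathbb EF}+u$$
with probability at least $1-2e^{-u}$. Integrating this tail and applying Jensen's and Minkowski's inequalities gives
$$0\le\sigma-\mathbb EF\le\big(\mathbb E|F-\mathbb EF|^\alpha\big)^{1/\alpha}\lesssim\sqrt\sigma+1.$$
The two displays prove the lemma. ◀

## D Proof of Lemma 6

Define
$$G_d(\lambda)=\lambda^m\sum_{j=1}^dj^{-1-\theta}(1-L_j(\lambda)),\qquad w_d(k)=G_d^{(k)}(0).$$
This function vanishes unless $m<k\le m+d$, and $|w_d|\lesssim(m+d)^m2^d\lesssim3^d$. Its Poisson mean is $\psi(\lambda)=e^{-\lambda}G_d(\lambda)$. By (5),
$$|\psi(\lambda)|\le e^{-\lambda/2}\lambda^m\sum_{j\ge1}j^{-1-\theta}\min(2,j\lambda)\lesssim e^{-\lambda/2}\lambda^\alpha\lesssim\min(\lambda,1)^\alpha.\tag{13}$$
Together with $z_{m+1}\le S$, this proves $y_d\lesssim S$.

Let $0<\lambda\le1$. Since $e^{-\lambda}L_j(\lambda)\le1$, we have $e^{-\lambda}(1-L_j(\lambda))\ge-\lambda$ for every $j$. If $j\lambda\le1$, the terms of $L_j(\lambda)$ alternate and do not increase in size, so $1-L_j(\lambda)\ge j\lambda/2$. Use the second bound for $j\le\min(d,1/\lambda)$ and the first for the other $j$. This gives
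$$\psi(\lambda)\ge c\,\lambda^{m+1}\min(d,1/\lambda)^{1-\theta}-C\lambda^{m+1}.$$
By (13), symbols with $\lambda_i>1$ contribute $O(z_{m+1})$ in absolute value to $\mathbb EW_d$. Consequently
$$d^{1-\theta}\sum_{\lambda_i\le1/d}\lambda_i^{m+1}+\sum_{1/d<\lambda_i\le1}\lambda_i^\alpha\lesssim y_d.\tag{14}$$

Split $S$ at $1/d$ and at $1$. The part above $1$ is $O(\sigma^\alpha)$ by Lemma 4. The middle part is $O(y_d)$ by (14). For the remaining part, Hölder's inequality and (14) give
$$\sum_{\lambda_i\le1/d}\lambda_i^\alpha\le z_m^{1-\theta}\Big(\sum_{\lambda_i\le1/d}\lambda_i^{m+1}\Big)^\theta\lesssim z_m^{1-\theta}(d^{\theta-1}y_d)^\theta.$$
This proves the lemma. ◀

## E Proof of Lemma 11

The *small nodes* are $a,2a,\dots,ma$ and $b$. If $d\ge1$, put $s=1/(16d)$ and take as *large nodes* $s/2$ and $sj^2$ for $1\le j\le d$. If $d=0$, there are no large nodes. Define
$$Q(z)=(z-b)\prod_{i=1}^m(z-ia)\prod_{y\text{ large}}\Big(1-\frac zy\Big),\qquad B=Ja^mb,$$
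and give each node $x$ the weight
$$\omega(x)=\frac B{xQ'(x)}.$$
Lagrange interpolation gives $\sum_xx^i/Q'(x)=0$ for $0\le i\le\deg Q-2$. Hence
$$\int x^l\,d\omega=0\qquad\text{for }1\le l\le\deg Q-1.\tag{15}$$

**Small nodes.** For $d\ge1$ they are at most $s/4$. At these points the product over the large nodes lies between $\frac12(1-\pi^2/24)$ and $1$. For $d=0$ it equals $1$. Since $b\ge2ma$, in both cases
$$|\omega(ia)|\asymp\frac B{a^mb}=J,\qquad 0<\omega(b)\asymp\frac B{b^{m+1}}=J(a/b)^m.$$

**Large nodes.** A large node $x$ is at least twice every small node, so
$$|xQ'(x)|\ge(x/2)^{m+1}\prod_{y\text{ large},\,y\ne x}|1-x/y|.$$
For $x=s/2$ the product is at least $1-\pi^2/12$. For $x=sj^2$ it equals
$$(2j^2-1)\frac{(d-j)!\,(d+j)!}{2\,(d!)^2}\ge\frac{j^2}2.$$
Therefore $\sum_{x\text{ large}}|\omega(x)|x^{m+1}\lesssim B$. For real $l\le m+1$ it follows that
$$\sum_{x\text{ large}}|\omega(x)|x^l\lesssim Bs^{l-m-1}.$$

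**Proof of (7).** Add the contributions of the small and large nodes for $l=0,1,\alpha$, using $a\le b$, and $b\le s$ when $d\ge1$. This gives (7), apart from the term $x^2$. The same estimates give $\int x^{m+1}d|\omega|\lesssim B\le Ja$. Since $x^2\le x+x^{m+1}$, that term is covered as well.

**Proof of (8).** Expanding $e^{-x}$ and collecting powers of $x$, we bound the left side of (8) by
$$\sum_{l\ge1}\frac{2^{l-1}}{(l-1)!}\Big|\int x^l\,d\omega\Big|.$$
If $d=0$, the terms with $l\le m$ vanish by (15). All nodes are at most $1$, so the other moments are $O(B)$, and so is the sum.

If $d\ge1$, then $\deg Q=m+d+2$, so only $l=m+1+i$ with $i>d$ contributes. All nodes are at most $d/16$, so the corresponding moment is $O(B(d/16)^i)$. Since $e/8<1/e$, the sum is at most
$$CB\sum_{i>d}\frac{(d/8)^i}{i!}\le CB\sum_{i>d}(e/8)^i\lesssim Be^{-d}.$$
This proves (8). ◀
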